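# Sharp Asymptotics for the Loss of Posted Insurance Prices under Hidden CVaR Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Shilov, Le Cadre, Bušić and de Almeida Terça study an insurer that posts prices and quantity caps for Arrow–Debreu contracts to CVaR-minimizing prosumers. We determine how much profit this instrument can lose when the CVaR levels are hidden. The setting is their design with inter-agent risk trading, at variational equilibrium, with $T$ equally likely scenarios. The benchmark is the best menu of contracts offered to the community as a whole.

Fix any prior for the smallest CVaR level $\chi$, with $\Pr[\chi>0]>0$. If $\chi$ is bounded away from zero, the worst-case ratio of menu profit to posted-price profit is bounded. Otherwise it equals $(\Pr[\chi>0]+o(1))D(T)$, where $D(T)$ counts the iterations of $x\mapsto\mathbb E(x-\chi)^+$ needed to go from $1$ to below $1/T$. For a uniform prior, the ratio is within $5$ of $\log_2\log_2T$. If no contract may be priced below its expected payout, the ratio is $(1+o(1))\ln T$ for each of these priors.

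*Keywords:* Stackelberg Game; Risk-Hedging; Incomplete Information; Posted Prices; Electricity Market

## 1. Introduction

Prosumers in a decentralized electricity market face uncertain costs, and an outside insurer can profit from absorbing them. Shilov et al. (2023) model this interaction as a Stackelberg game. The insurer posts prices and a cap for each scenario, and the prosumers choose how much cover to buy. In their experiments, not knowing the prosumers' risk aversion reduces the insurer's profit by a factor of at least $3.85$. They suggest incentive-compatible mechanisms as a remedy.

This leaves three questions. **i)** How far can the insurer improve by choosing better prices and caps? **ii)** How much profit is out of reach of all prices and caps? **iii)** Which feature of the insurer's beliefs decides this?

The answers depend on the probability $F(m)$ that the least risk-averse prosumer has a CVaR level below $m$, for small $m$. To sell broad cover at a markup $m$, the insurer must subsidize favourable scenarios by about $m$. A nearly risk-neutral buyer takes the subsidy and declines the rest, at an expected cost to the insurer of about $mF(m)$. We show that one tariff can therefore efficiently serve only those layers of the loss whose probability of *not* occurring lies between about $mF(m)$ and $m$. The worst-case ratio counts how many such intervals are needed.

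### 1.1. Related Work

Risk trading with coherent risk measures is analysed by Ralph and Smeers (2015), and in energy communities by Moret et al. (2020). In insurance, the corresponding leader–follower problem is called the Bowley problem (Chan and Gerber, 1985). With known distortion preferences, the leader can extract the whole surplus (Boonen and Ghossoub, 2023). We borrow the idea of pricing at a buyer's risk-adjusted probabilities.

Boonen et al. (2021) and Boonen and Zhang (2022) solve Bowley problems with hidden preferences. Optimal screening menus are derived by Boonen and Zhang (2021) for two types, and by Ghossoub et al. (2026) for a continuum under a regularity condition. We know of no earlier determination of the worst-case ratio between the two instruments.

In multi-item pricing, Chawla et al. (2019) prove a tight logarithmic gap between item prices and buy-many mechanisms. Balcan et al. (2007) show that pricing below cost can gain a logarithmic factor against single-minded customers. Our $\ln T$ estimate uses standard tools of this literature: equal-revenue instances and log-uniform random prices. The new ingredients are a bound on the cost of subsidies (Lemma 6) and tariffs that match it.

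### 1.2. Contributions and Paper Organization

For equally likely scenarios and every fixed prior not concentrated at risk neutrality, Theorem 13 decides whether the ratio is bounded. When it is unbounded, the theorem gives its leading term. For Beta priors, the family used by Shilov et al., it gives the ratio up to an additive constant. The lower bounds allow personalized prices, while the upper bounds need only one price per scenario.

The closed-form prices of Shilov et al., such as $p^t/(1-\chi_n)$ and $\mathbb E[p^t/(1-\chi_n)]$, are never below the scenario probability $p^t$. If the prior has no atom at zero, we show that all such prices can be beaten by an unbounded factor within the same game. They are therefore not optimal in general.

Section 2 describes the market and Section 3 defines the two instruments. Section 4 analyses the game, and Section 5 gives examples. Three auxiliary proofs are in the Appendix.

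## 2. Problem Description

### 2.1. Agents

We use the design of Shilov et al. (2023, Section 3.2). There are $N\ge1$ prosumers and $T\ge2$ scenarios of probability $1/T$ each. We write $\langle X\rangle$ for the average of $X\in\mathbb R^T$. Following Rockafellar and Uryasev (2000),

$$\mathrm{CVaR}_\chi(X)=\min_\eta\Big\{\eta+\frac{\langle(X-\eta)^+\rangle}{1-\chi}\Big\},\qquad \chi\in[0,1).$$

In each scenario, the demands, generation levels and bilateral trades range over a nonempty polytope and give prosumer $n$ a convex cost $\Pi_n^t$. The insurer posts a *tariff*, consisting of prices $\alpha_n^t\ge0$ and finite caps $\bar J^t\ge0$. Prosumer $n$ buys $J_n^t\in[0,\bar J^t]$ from the insurer and $W_n^t\in\mathbb R$ from her peers. She minimizes

$$\sum_t(\alpha_n^tJ_n^t+\gamma^tW_n^t)+\mathrm{CVaR}_{\chi_n}(\Pi_n-J_n-W_n).\tag{1}$$

The prices $\gamma^t$ clear the market: $\sum_nW_n^t=0$. The insurer earns $\sum_{n,t}(\alpha_n^t-1/T)J_n^t$.

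The lower level is at variational equilibrium. As in Proposition 6 of Shilov et al., this means that the sum of the objectives (1) is minimized subject to all the constraints.

### 2.2. The Community as a Single Buyer

Let $L^t$ be the least total dispatch cost in scenario $t$, and let $\chi=\min_n\chi_n$. The following aggregation is standard.

**Lemma 1.** *The equilibrium purchases are the feasible minimizers of*
$$\sum_{n,t}\alpha_n^tJ_n^t+\mathrm{CVaR}_\chi\Big(L-\sum_nJ_n\Big).$$

*Proof.* CVaR is nondecreasing in its level, subadditive and monotone. Hence the sum of the risk terms in (1) is at least $\mathrm{CVaR}_\chi(L-\sum_nJ_n)$. Equality holds if the dispatch is efficient and all residual risk passes to a prosumer of level $\chi$. ■

The community uses its cheapest offers first. In scenario $t$, it thus faces a marginal price $\varphi^t(u)/T$ after buying $u$ units. Here $\varphi^t:[0,\infty)\to[0,\infty]$ is a nondecreasing right-continuous step function, infinite from the *total cap* $N\bar J^t$ onward.

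Every $L\in\mathbb R^T$ occurs, up to an irrelevant additive constant. To obtain it, fix all demands, set the trading capacities to zero, and vary one prosumer's renewable output. Her generation cost is an increasing quadratic in the shortfall.

The insurer knows $L$ and the law of $\chi$, called the *prior*. The symbols $\mathbb E$ and $\Pr$ refer to this law. Put

$$F(x)=\Pr[\chi<x],\qquad G=1-F,\qquad f=\Pr[\chi=0],\qquad \Psi(x)=\mathbb E(x-\chi)^+.$$

We assume $f<1$ throughout. The function $\Psi$ is convex and nondecreasing, and $\Psi(x)<x$ for $x>0$. Its iterates therefore tend to zero, and we define

$$D(T)=\min\{d:\Psi^{\circ d}(1)<1/T\}.$$

We also write $k=1/(1-\chi)$ and $v=k-1$.

## 3. Posted Prices and Menus

### 3.1. The Two Instruments

A *menu* is a set $\mathcal X\subset\mathbb R^T$ that contains $L$ and on which every $\mathrm{CVaR}_\chi$, $\chi\in[0,1)$, attains its minimum. An element $X$ is the community's cost after premium and payout. The community picks a minimizer, and the insurer earns $\langle X-L\rangle$.

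**Definition 2.** *Let $\mathsf{Menu}$ and $\mathsf{Post}$ be the suprema of expected profit over menus and over tariffs, with ties resolved measurably in the insurer's favour. Let $\mathsf{Post}_+$ be the supremum over unsubsidized tariffs, those with all $\alpha_n^t\ge1/T$. Set*

$$\Gamma(T)=\sup_L\frac{\mathsf{Menu}}{\mathsf{Post}},\qquad \Gamma_+(T)=\sup_L\frac{\mathsf{Menu}}{\mathsf{Post}_+},$$

*where $L$ ranges over nonconstant vectors in $\mathbb R^T$.*

All our bounds hold for every $N$, given the prior.

**Remark 3.** The pessimistic formulation gives the same values of $\mathsf{Post}$ and $\mathsf{Post}_+$, by the standard proportional-discount argument. Replace $\alpha$ by $\alpha'=(1-\varepsilon)\alpha+\varepsilon/T$. For any responses $J$ to $\alpha$ and $J'$ to $\alpha'$, adding the optimality inequalities gives $(\alpha-\alpha')\cdot(J'-J)\ge0$. So $J'$ yields at least $1-\varepsilon$ times the profit of $J$.

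### 3.2. Layers of the Loss

Let $Y=\max L-L$ be the saving relative to the worst scenario, and normalize $L=-Y$. For a *depth* $y\ge0$, let

$$H(y)=\langle\mathbf 1\{Y>y\}\rangle\in\{0,1/T,\dots,1-1/T\}.$$

Integrals without a stated variable are over $y\ge0$. Substituting $\eta=-z$ in the definition of CVaR gives

$$\mathrm{CVaR}_\chi(L)=\int\min\{0,k(1-H)-1\}=\langle L\rangle+\int\min\{H,v(1-H)\}.\tag{2}$$

**Lemma 4.**

*(a) $\mathsf{Menu}\ge\int H\,G(H)$.*

*(b) If $g$ is concave and nondecreasing on $[0,\infty)$, with $s\Pr[v\ge s]\le g(s)\le s$, then*
$$\mathsf{Menu}\le\int(1-H)\,g\Big(\frac H{1-H}\Big).$$

*Proof.* For (a), offer $X_z=-\min\{Y,z\}$ for $0\le z\le\max Y$. These are insurance policies with a coverage limit. By (2),
$$\mathrm{CVaR}_\chi(X_z)=\int_0^z\min\{0,k(1-H)-1\}.$$
The least $z$ with $H(z)\le\chi$ is a minimizer, and it yields profit $\int H\mathbf 1\{H\le\chi\}$. Take expectations. Part (b) is an envelope argument, given in Appendix 7.1. ■

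## 4. Stackelberg Game Analysis

### 4.1. Lower-Level Preliminaries

Fix a tariff. Put $\varphi_y^t=\varphi^t(y-Y^t)$ if $Y^t\le y$, and $\varphi_y^t=0$ otherwise. Define

$$\begin{aligned}
S_\chi(y)&=\langle\min\{\varphi_y,k\}\rangle, &
\mu_\chi(y)&=\langle(\varphi_y-1)\mathbf 1\{Y\le y,\ \varphi_y\le k\}\rangle,\\
a_\chi(y)&=\langle(\min\{\varphi_y,k\}-1)^+\rangle, &
b(y)&=\langle(1-\varphi_y)^+\mathbf 1\{Y\le y\}\rangle.
\end{aligned}$$

These are the buyer's marginal cost, the insurer's margin, the markup and the subsidy at depth $y$. Both $S_\chi$ and $a_\chi$ are nondecreasing in $y$, and

$$S_\chi=1-H+a_\chi-b.\tag{3}$$

The *depth of a response* is $z=-\eta$, where $\eta$ is its CVaR threshold. We call the buyer *active* at $y$ if $y<z$.

**Lemma 5.** *A depth $z$ is optimal for level $\chi$ exactly when $S_\chi(y)\le1$ for $y<z$ and $S_\chi(y)\ge1$ for $y\ge z$. A response of this depth yields profit at most $\int_0^z\mu_\chi$, with equality for some such response. Where the buyer is active,*

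$$\mu_\chi\le a_\chi-b\le H,\qquad a_\chi\le\chi.\tag{4}$$

*Proof.* By Lemma 1, the total purchase $J$ and the depth $z$ minimize

$$\Big\langle\int_0^J\varphi(u)\,du\Big\rangle-z+k\langle(z-Y-J)^+\rangle.$$

Fix $z$. A unit $u<z-Y^t$ is bought if $\varphi^t(u)<k$, refused if $\varphi^t(u)>k$, and optional at equality. Further units are bought only if they are free, and taking them lowers the profit. This gives the profit bound and its equality case.

The remaining objective is $-z+\int_0^zS_\chi$. It is convex with right derivative $S_\chi-1$, which characterizes the optimal depths.

The inequality $\mu_\chi\le a_\chi-b$ is immediate, and (3) with $S_\chi\le1$ gives $a_\chi-b\le H$. Finally, $(s-1)^+\le\chi s$ for $0\le s\le k$, so $a_\chi\le\chi S_\chi$. ■

In particular, $S_\chi(y)<1$ forces the buyer to be active at $y$.

### 4.2. Limits on Every Tariff

**Lemma 6.** *For every nonconstant $L$,*

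$$\mathsf{Post}\le\sup\Big\{\int_0^z\min\{H,a\}\ :\ z,a\ge0,\ \Psi(a)<H(z)\Big\}.$$

*Proof.* Fix a tariff and responses with depths $z(\chi)$. Let
$$\bar\mu(y)=\mathbb E[\mu_\chi(y)\mathbf 1\{y<z(\chi)\}].$$
We first show that if level $\theta$ is active at $y$, then

$$\bar\mu(y)\le H(y)-\Psi(a_\theta(y)).\tag{5}$$

Write $a=a_\theta(y)$ and suppress $y$. Take $\chi<a$. By (4), $\chi<\theta$, so $S_\chi\le S_\theta\le1$. Suppose $S_\chi=1$. The truncations of $\varphi_y$ at $1/(1-\chi)$ and $1/(1-\theta)$ are then ordered and have equal averages, so they coincide. This gives $a=a_\chi\le\chi S_\chi=\chi$, a contradiction.

Thus every level $\chi<a$ is active. Applying (4) to $\theta$ gives $b\ge a-H$. Applying it to $\chi$ then gives
$$\mu_\chi\le\chi-b\le H-(a-\chi).$$
Every other level contributes at most $H$. Taking expectations proves (5).

Let $A=\{y:\bar\mu(y)>0\}$. Active margins are bounded above by the integrable function $H$, so we may exchange integrals. The expected profit is at most

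$$\int_A\bar\mu=\mathbb E\int_{A\cap[0,z(\chi))}\mu_\chi.$$

Fix $\chi$ and $z\in A\cap[0,z(\chi))$, and put $a=a_\chi(z)$. By (5), $\Psi(a)<H(z)$. By (4) and the monotonicity of $a_\chi$, we have $\mu_\chi\le\min\{H,a\}$ on $[0,z]$. Letting $z$ approach the supremum of $A\cap[0,z(\chi))$ bounds the inner integral as claimed. ■

We now build a loss with many layers, of which any tariff captures about one.

**Proposition 7.** *Let $\varepsilon_1=0$ and $\varepsilon_2,\dots,\varepsilon_d\in(0,1/2)$. Suppose that $x_1,\dots,x_d\in[1/T,1/4]$ satisfy $x_j\le\frac12\Psi(\varepsilon_jx_{j-1})$ for $j\ge2$. Then*

$$\Gamma(T)\ge\sum_{j=1}^d(1-2\varepsilon_j)\,G(2x_j).$$

*Proof.* Put $h_j=\lceil Tx_j\rceil/T\le2x_j$. For $j\ge2$,
$$h_j\le\Psi(\varepsilon_jh_{j-1})\le h_{j-1}/2.$$
Choose $L$ so that $H$ takes the values $h_1,\dots,h_d$ on consecutive intervals of lengths $(1-2\varepsilon_j)/h_j$, and then vanishes. Lemma 4(a) shows that $\mathsf{Menu}$ is at least the stated sum.

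Suppose $\Psi(a)<H(z)$, with $z$ in the $j$-th interval. If $j=1$, then $\int_0^zH\le1$. If $j\ge2$, then $a<\varepsilon_jh_{j-1}$, and

$$\int_0^z\min\{H,a\}\le1-2\varepsilon_j+\varepsilon_jh_{j-1}\sum_{i<j}\frac1{h_i}\le1.$$

By Lemma 6, $\mathsf{Post}\le1$. ■

A second loss handles unsubsidized tariffs and priors with an atom at zero.

**Proposition 8.** *Let $Y$ take the values $0$ and $T/s$, for $s=1,\dots,T-1$. Then*
$$\mathsf{Menu}\ge(1-f-o(1))\ln T,\qquad \mathsf{Post}_+\le1-f.$$
*If $f>0$, then also $\mathsf{Post}\le\ln(1/f)$.*

*Proof.* Lemma 4(a) gives $\mathsf{Menu}\ge\sum_{s=1}^{T-2}G(s/T)/(s+1)$. Since $G(x)\to1-f$ as $x\downarrow0$, the first claim follows.

Note that $H(y)\le1/y$. Let $\pi(\chi)$ be the profit from level $\chi$, and let $z$ be its depth. For an unsubsidized tariff, $b=0$. By (4), $\mu_\chi(y)\le a_\chi(y')\le1/y'$ whenever $y<y'<z$. Hence $\pi(\chi)\le1$. Since $\pi(0)\le0$, we get $\mathsf{Post}_+\le1-f$.

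Now let $f>0$ and take any tariff. We have $S_0=1-H-b$, so level $0$ is active wherever $b>0$. Hence $\pi(0)\le-\int b$. For $\chi>0$, (4) gives

$$(1-f)\pi(\chi)+f\pi(0)\le\int_0^z\big((1-f)a_\chi-b\big)\le\int_0^z\big(\min\{a_\chi,1/y\}-fa_\chi\big).$$

If $z=0$, this is zero. Otherwise let $y_0=\sup\{y<z:ya_\chi(y)\le1\}>0$. By monotonicity, $a_\chi\le1/y_0$ on $[0,y_0)$ and $a_\chi\ge1/y_0$ on $(y_0,z)$. The last integral is therefore at most

$$(1-f)+\int_{y_0}^{y_0/f}\Big(\frac1y-\frac f{y_0}\Big)dy=\ln(1/f).$$

Averaging conditionally on $\chi>0$ turns the left side into the expected profit. ■

### 4.3. Matching Tariffs

Each tariff we construct has one price per scenario and total caps at most $\max Y-Y^t$. We select the largest optimal depth not exceeding $\max Y$, with equality in the profit bound of Lemma 5. The buyer is then active at every $y<\max Y$ with $S_\chi(y)\le1$. Number the scenarios so that $Y^1\le\dots\le Y^T$.

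**Lemma 9.** *For every $m\in(0,1)$,*

$$\mathsf{Post}_+\ge\frac{mG(m)}{1-m}\int_{H\ge m}(1-H),\tag{6}$$

$$\mathsf{Post}\ge\int(1-H)\big(\min\{H,m\}-\min\{H,mF(m)\}\big).\tag{7}$$

*Proof.* For (6), take $\varphi^t=1/(1-m)$ up to the total cap $\max Y-Y^t$. Levels $\chi\ge m$ are active where $H\ge m$, with margin $m(1-H)/(1-m)$. Other levels buy nothing.

For (7), define $q^t\in[0,1/(1-m)]$ by

$$\frac1T\sum_{t\le j}q^t=\min\Big\{1,\frac j{T(1-m)}\Big\},\qquad j=1,\dots,T.$$

Let $z$ be the least depth with $H(z)\le mF(m)$. Take $\varphi^t=q^t$ up to the total cap $(z-Y^t)^+$. All margins vanish for $y\ge z$. For $y<z$, we have $S_\chi(y)\le\langle q\rangle=1$, so every level is active. There are two cases.

- If $H(y)\ge m$, then $q^t=1/(1-m)$ whenever $Y^t\le y$. The expected margin is at least $mG(m)(1-H)=(m-mF(m))(1-H)$.
- If $mF(m)<H(y)<m$, then $\langle\varphi_y\rangle=1$, and levels $\chi\ge m$ have margin $H$. Also $S_m=1$, so (3) and (4) give $b=a_m-H\le m-H$. Every other level has margin at least $-b\ge H-m$. The expected margin is at least $H-mF(m)$.

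Integrating proves (7). ■

Layers with $H$ bounded away from zero cost only a constant factor, however much mass the prior has near $\chi=1$. The proof is in Appendix 7.2.

**Lemma 10.** *For every $\delta\in(0,1/2]$,*

$$\mathsf{Menu}\le(1-f)\int_{H\le\delta}H+512\,\delta^{-2}\,\mathsf{Post}_+.$$

**Proposition 11.** *Fix $\delta\in(0,1/2]$ with $G(\delta)>0$. Put $m_0=\delta$ and $m_{j+1}=m_jF(m_j)$. Let $d$ be the first index with $m_d\le1/T$. Then*

$$\Gamma(T)\le(1-f)d+\frac3{G(\delta)}+\frac{512}{\delta^2},\qquad
\Gamma_+(T)\le\frac{(1-f)\ln T}{(1-\delta)^2G(\delta)}+\frac{512}{\delta^2}.$$

*Proof.* The inequalities (7) for $m_0,\dots,m_{d-1}$ telescope to

$$d\cdot\mathsf{Post}\ge\int(1-H)\big(\min\{H,\delta\}-\min\{H,m_d\}\big).\tag{8}$$

Positive values of $H$ are at least $1/T\ge m_d$. So (6) gives $\int(1-H)\min\{H,m_d\}\le\mathsf{Post}/G(\delta)$, which is also true if $m_d=0$.

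For $0<m\le\delta$, (6) also gives

$$\mathsf{Post}_+\ge(1-\delta)G(\delta)\,m\int\mathbf 1\{m\le H\le\delta\}.\tag{9}$$

Integrating (9) over $m\in(0,\delta)$ yields $\int_{H\le\delta}H^2\le2\,\mathsf{Post}_+/G(\delta)$. Adding these estimates to (8),

$$\int_{H\le\delta}H\le\big(d+3/G(\delta)\big)\mathsf{Post}.$$

Next, integrate (9) against $dm/m$ over $[\delta/T,\delta]$. Since $H-\delta/T\ge(1-\delta)H$ where $H>0$,

$$\mathsf{Post}_+\ln T\ge(1-\delta)^2G(\delta)\int_{H\le\delta}H.$$

Both claims now follow from Lemma 10. ■

### 4.4. The Worst-Case Ratio

The lower and upper bounds iterate slightly different maps. Appendix 7.3 shows that the difference does not affect the leading term.

**Lemma 12.** *Suppose that $f=0$ and $F(x)>0$ for all $x>0$. Fix $c>0$ and a sufficiently small $x_0>0$. The number of iterations of $x\mapsto\Psi(cx)$ needed to bring $x_0$ below $1/T$ is $(1+o(1))D(T)$.*

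**Theorem 13.** *In the market of Section 2, fix a prior with $f<1$ and let $T\to\infty$.*

1. *If $F(x)=0$ for some $x>0$, then $\Gamma(T)=O(1)$.*
2. *Otherwise $D(T)\to\infty$, and $\Gamma(T)=(1-f+o(1))\,D(T)$.*
3. *If $F(x)=\Theta(x^\beta)$ as $x\downarrow0$, with $\beta>0$, then*
$$\Gamma(T)=\frac{\ln\ln T}{\ln(1+\beta)}+O(1).$$
4. *In all cases, $\Gamma_+(T)=(1+o(1))\ln T$.*

*The error terms may depend on the prior. If $\chi$ is uniform, then for every $T\ge2$,*

$$\log_2\log_2T-5\le\Gamma(T)\le\log_2\log_2T+3.\tag{10}$$

*Proof.* **Part 1.** Choose $\delta$ with $F(\delta)=0$. Then $d\le1$ in Proposition 11.

**Part 2.** Here $\Psi>0$ on $(0,\infty)$, so $D(T)\to\infty$.

If $f>0$, both $F(x)$ and $\Psi(x)/x$ tend to $f$ as $x\downarrow0$. Thus $D(T)$ and the index $d$ of Proposition 11 both equal $(1+o(1))\ln T/\ln(1/f)$. Propositions 8 and 11 then match.

If $f=0$, note that $xF(x)\le\Psi(2x)$. For small $\delta$, Proposition 11 and Lemma 12 give $\Gamma(T)\le(1+o(1))D(T)$.

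For the converse, fix $\varepsilon\in(0,1/2)$ and a small $x_1$. Let $x_j=\Psi(\varepsilon x_{j-1}/2)$, which is at most $\frac12\Psi(\varepsilon x_{j-1})$ by convexity. Proposition 7 and Lemma 12 give
$$\Gamma(T)\ge(1-2\varepsilon)\,G(2x_1)\,(1-o(1))\,D(T).$$
Both $\varepsilon$ and $x_1$ can be taken arbitrarily small.

**Part 3.** Here $f=0$. In Proposition 11, $u_j=\ln(1/m_j)$ satisfies $u_{j+1}\ge(1+\beta)u_j-C$ for a constant $C\ge0$. Choose $\delta$ so that $u_0\ge1+C/\beta$. Then $u_j\ge(1+\beta)^j$, which gives the upper bound.

In Proposition 7, take $x_1=1/4$, and for $j\ge2$ take
$$\varepsilon_j=2^{-j},\qquad x_j=\tfrac12\Psi(\varepsilon_jx_{j-1}).$$
Since $\Psi(x)=\Theta(x^{1+\beta})$, we have $\ln(1/x_j)\le(1+\beta)\ln(1/x_{j-1})+O(j)$. Hence $\ln(1/x_j)=O((1+\beta)^j)$, and at least $\ln\ln T/\ln(1+\beta)-O(1)$ terms are at least $1/T$. Both $\sum_j\varepsilon_j$ and $\sum_jF(2x_j)$ converge, which gives the lower bound.

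**Part 4.** Combine Propositions 8 and 11, and let $\delta\downarrow0$.

**The uniform prior.** Lemma 4(b) with $g(s)=s/(1+s)$ gives $\mathsf{Menu}\le\int H(1-H)$. In (8), take $\delta=1/2$, so that $m_j=2^{-2^j}$ and $d=\lceil\log_2\log_2T\rceil$. Inequality (6) at $m=m_d$ and at $m=1/2$ gives

$$\mathsf{Post}\ge\int(1-H)\min\{H,m_d\},\qquad \mathsf{Post}\ge\int(1-H)(H-\tfrac12)^+.$$

Adding these to (8) gives $\mathsf{Menu}\le(d+2)\mathsf{Post}$.

For the lower bound, $\Psi(x)=x^2/2$ on $[0,1]$, so the sequence in Part 3 has $\log_2(1/x_j)=5\cdot2^j-2j-6$. Take $d'=\lfloor\log_2\log_2T-\log_25\rfloor$. If $d'\ge1$, Proposition 7 gives
$$\Gamma(T)\ge d'-\sum_j2\varepsilon_j-\sum_j2x_j\ge d'-1.51\ge\log_2\log_2T-5.$$
If $d'<1$, the lower bound is trivial. ■

The experiments of Shilov et al. use complete information as the benchmark. Let $\mathsf{Full}$ be the optimal expected profit of an insurer that observes $\chi$ before posting its tariff.

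**Corollary 14.** *If $\mathbb E[1/(1-\chi)]<\infty$, Parts 1–4 of Theorem 13 also hold with $\mathsf{Full}$ in place of $\mathsf{Menu}$.*

*Proof.* The buyer may decline all contracts, and CVaR is at least the mean. So no accepted contract earns more than $\mathrm{CVaR}_\chi(L)-\langle L\rangle$. For known $\chi>0$, the second tariff of Lemma 9 with $m=\chi$ has margin $\min\{H,v(1-H)\}$, and by (2) it attains this bound. Hence

$$\mathsf{Menu}\le\mathsf{Full}=\int\mathbb E\min\{H,v(1-H)\}\le(1-f)\int_{H\le\delta}H+\frac{\mathbb Ev}{\delta G(\delta)}\mathsf{Post}_+,$$

where the last step uses (6). Use this inequality in place of Lemma 10. ■

## 5. Examples

*Effect of the prior.* In the first three rows below, the $\chi_n$ are independent with the stated law. Taking their minimum does not change the exponent $\beta$ at zero.

| Beliefs | $\Gamma(T)$ |
|---|---|
| Beta$(1,1)$ or Beta$(1,0.5)$ | $\log_2\ln T+O(1)$ |
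| Beta$(0.5,1)$ | $\log_{3/2}\ln T+O(1)$ |
| Beta$(2,2)$ | $\log_3\ln T+O(1)$ |
| $\Pr[\chi=0]=f\in(0,1)$ | $(1+o(1))\dfrac{1-f}{\ln(1/f)}\ln T$ |

These four Beta laws are the ones in Table 2 of Shilov et al. With their $N=25$, each satisfies the hypothesis of Corollary 14.

*Effect of subsidies.* Take one prosumer, a uniform prior, $T=100$ and the loss of Proposition 8. Every unsubsidized tariff earns at most $1$.

Now charge $1/90$ in the 90 costliest scenarios and nothing in the others, with caps $(50-Y^t)^+$. This is the second tariff of Lemma 9 with $m=0.1$. It earns at least

$$0.1\int_{H\ge0.1}(1-H)+\int_{0.01<H<0.1}(H-0.01)>1.70.$$

By Lemma 4, the best menu earns $\int H(1-H)\approx3.25$.

## 6. Concluding Remarks

The growth of the worst-case ratio is determined by the prior near risk neutrality. For Beta beliefs, subsidies reduce it from $\ln T$ to order $\ln\ln T$, and no tariff does better.

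The caps are needed for this improvement. Without them, any price below $1/T$ gives $\sup_yS_\chi(y)<1$ for small $\chi$, and those buyers' problems become unbounded.

Our bounds concern the worst case over losses, and the extremal losses have rare, large savings. We have not treated unequal scenario probabilities, mechanisms that contract separately with each prosumer, or several prosumers without inter-agent risk trading. In the last setting, prices can change the electricity dispatch, so Lemma 1 no longer applies.

## 7. Appendix

### 7.1. Proof of Lemma 4(b)

For $X$ in the menu, regard $u_X=\mathrm{CVaR}_\chi(X)-\langle L\rangle$ as a function of $v\ge0$. By (2) applied to $X$, it is continuous, concave and nondecreasing. The profit from $X$ is $u_X(0)$.

The function $U=\min_Xu_X$ is concave, nondecreasing and upper semicontinuous, hence continuous. Since $U\le u_L$, it is bounded and $U(0)\le0$. Thus

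$$U(v)=U(0)+\int\min\{v,s\}\,\nu(ds)$$

for a nonnegative measure $\nu$ on $(0,\infty)$.

If $X$ is chosen at $v>0$, then $u_X\ge U$ with equality at $v$. So the right derivatives satisfy $u_X'(v)\ge U'(v)$. By concavity,

$$u_X(0)\le U(v)-vU'(v)=U(0)+\int_{(0,v]}s\,\nu(ds).$$

The resulting bound also holds at $v=0$. The expected profit is therefore at most $U(0)+\int g\,d\nu$.

Write $g(s)=\int\min\{s,w\}\,\lambda(dw)$, where $\lambda$ is a nonnegative measure on $(0,\infty]$ of mass $g'(0+)\le1$. Interpret values at $\infty$ as limits. Since $U(0)\le0$,

$$U(0)+\int g\,d\nu=U(0)+\int(U-U(0))\,d\lambda\le\int U\,d\lambda\le\int u_L\,d\lambda.$$

By (2), the last expression equals $\int(1-H)\,g(H/(1-H))$. ■

### 7.2. Proof of Lemma 10

For $r>0$, put $R(r)=\sup_{s>0}\Pr[v\ge s]\min\{s,r\}$. Then $s\Pr[v\ge s]\le R(r)(1+s/r)$ for all $s$. So Lemma 4(b) applies to

$$g(s)=\min\Big\{(1-f)s,\ \inf_{r>0}R(r)(1+s/r)\Big\},$$

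and $g(r)\le2R(r)$. It remains to find an unsubsidized tariff whose expected margin, at each depth with $H=h>\delta$, is at least

$$\frac{\delta^2}{256}(1-h)R(r),\qquad r=\frac h{1-h}\le T.\tag{11}$$

Margins at the other depths are automatically nonnegative.

*Quantiles.* Put $c=\delta/4$ and $\tilde v=\min\{v,cT\}$. Represent the law of $\tilde v$ as $Q(\xi)$, with $\xi$ uniform on $(0,1)$ and $Q$ nonincreasing. For $i\ge1$, let $v_i=Q(2^{-i})$. Then

$$\Pr[v_i\le\tilde v\le v_{i+1}]\ge2^{-i-1},\qquad \Pr[\tilde v>v_i]\le2^{-i}.$$

For $r\le T$, restricting the supremum in $R(r)$ to $s\le cT$ retains at least a fraction $c$ of its value. If $s\le cT$ and $\Pr[v\ge s]\in(2^{-i},2^{1-i}]$, then $s\le v_i$. Hence

$$R(r)\le\frac2c\max_i2^{-i}\min\{v_i,r\}.\tag{12}$$

*The tariff.* Call $i$ a *record* if $2^{-i}v_i$ is positive and exceeds all its earlier values. There are finitely many records. For each, put $t_i=\lfloor cT/v_i\rfloor\ge cT/(2v_i)$. Successive records $i<i'$ satisfy $v_{i'}>2v_i$, so $t_{i'}\le t_i/2$.

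Up to the total cap $\max Y-Y^t$, take

$$\varphi^t=1+\max\{v_i:i\text{ is a record and }t\le t_i\},$$

where the maximum of the empty set is zero.

*The margin.* Fix a depth $y$ with $H(y)=h>\delta$. The scenarios with $Y^t\le y$ are those with $t\le j$, where $j=T(1-h)$. Let $i$ be the smallest maximizer in (12). The maximum is positive because $f<1$, and the choice of $i$ has three consequences.

- The index $i$ is a record, since otherwise an earlier index would do at least as well.
- Every $l<i$ has $2^{-l}\min\{v_l,r\}<2^{-i}r$, so $v_l<r/2$.
- The next record $i'$, if there is one, has $v_{i'}>r$, since otherwise it would do better than $i$.

Put $t'=t_{i'}$, or $t'=0$ if there is no next record. Then $t'\le t_i/2$ and $t'\le cT/r=cj/h\le j/4$.

Consider a level with $v_i\le\tilde v\le v_{i+1}$. All markups are at most $cT$, so
$$a_\chi(y)=\frac1T\sum_{t\le j}\min\{\varphi^t-1,\tilde v\}.$$
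The terms with $t\le t'$ contribute at most $c$, because $\tilde v\le v_{i'}$. Those with $t'<t\le t_i$ have markup $v_i$ and contribute at most $c$. The rest contribute at most $rj/(2T)=h/2$. Thus $a_\chi(y)\le2c+h/2<h$, and (3) shows that this level is active.

It buys in all scenarios with $t'<t\le\min\{j,t_i\}$. Since $t'\le\frac12\min\{j,t_i\}$ and $(1-h)r\le1$,

$$\mu_\chi(y)\ge\frac{v_i\min\{j,t_i\}}{2T}\ge\frac12\min\Big\{v_i(1-h),\frac c2\Big\}\ge\frac c4(1-h)\min\{v_i,r\}.$$

Such levels have probability at least $2^{-i-1}$. By (12), the expected margin is at least $c^2(1-h)R(r)/16$, which is (11). ■

### 7.3. Proof of Lemma 12

Let $B$ be convex and positive on $(0,\infty)$, with $B(0)=0$ and $B(x)=o(x)$ as $x\downarrow0$. For $c\ge1$, put $B_c(x)=B(cx)$. Both maps are increasing, and both are at most $x/2$ near zero. Changing a sufficiently small fixed starting point therefore changes their iteration counts by $O(1)$.

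Fix an integer $l\ge1$. Convexity gives $B_c(c^{-i}x)\le c^{-(i-1)}B(x)$ for $i\ge1$. By induction,
$$B_c^{\circ l}(c^{-l}x)\le B^{\circ l}(x).$$
For all sufficiently small $x$, we also have $B_c(x)\le c^{-l}x$. Hence

$$B_c^{\circ(l+1)}(x)\le B^{\circ l}(x).$$

If $B$ needs $d$ iterations to pass below $1/T$, then $B_c\ge B$ needs between $d$ and $(1+1/l)d+O(1)$. Since $d\to\infty$ and $l$ is arbitrary, the two counts are asymptotically equal.

Under the hypotheses of the lemma, $\Psi$ is such a function. For $c\ge1$, apply the conclusion to $B=\Psi$. For $c<1$, apply it to $B(x)=\Psi(cx)$ with the constant $1/c$. ■
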